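\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\re}{Re}

\title{Convergence and Divergence of ADAM with Matrix Preconditioners:\\ A Characterization by the L\"owner Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
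Shampoo, SOAP and Adafactor replace the diagonal scaling of Adam by other functions of the second moments of past gradients. We determine which functions can be used. We work in the regime of Barakat and Bianchi, where the two averaging rates are $a$ and $b$ times the stepsize. We prove that Adam with preconditioner $\Phi(V)^{-1}$ converges on every smooth coercive problem if and only if $\Phi$ is monotone for the L\"owner order and grows along rays with exponent at most $2a/b$. Otherwise, there is a smooth finite sum with bounded gradients on which the decreasing stepsize algorithm drives the objective to $+\infty$, with probability arbitrarily close to one. Shampoo and full-matrix Adam converge almost surely under the same condition as Adam. In contrast, SOAP, trace-normalized Shampoo and Adam with factored second moments can diverge for all values of $a$ and $b$. The differential equation of SOAP can even have an attracting periodic orbit on an isotropic quadratic. Finally, we show that applying half of the preconditioner on each side of the momentum restores almost sure convergence for all these methods.
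\end{abstract}

\section{Introduction}

We seek a critical point of a non-convex function $F(x)=\bE f(x,\xi)$ on $\bR^d$ from gradients computed on iid samples of $\xi$. The Adam algorithm \cite{adam} divides a moving average of the gradients by the square root of a moving average of their squares. Barakat and Bianchi \cite{bb} studied it in the regime where the averaging parameters are $1-a\gamma$ and $1-b\gamma$, with $\gamma$ the stepsize. They found a Lyapunov function for the limiting ordinary differential equation (ODE) when $b\le4a$, and proved almost sure convergence with decreasing stepsizes when $b<4a$.

Many successors of Adam keep its momentum and change its preconditioner. Shampoo \cite{shampoo} uses a Kronecker product, Adafactor \cite{adafactor} a rank-one approximation, and SOAP \cite{soap} runs Adam in a moving eigenbasis. These choices are usually judged by how well they approximate a target matrix. One might expect any of them to converge once the second moments are averaged slowly enough, that is, for small $b/a$.

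This expectation is false. The matrix that is inverted in the update acts as the mass of a particle with friction. If a gradient can make this mass lighter in some direction, it can supply more energy than friction removes. We show that the energy of \cite{bb}, written with a matrix mass, decides convergence completely. Either it decreases on every problem, or there is a problem on which the algorithm climbs forever.

\medskip\noindent{\bf Contributions}
\begin{itemize}
\item We characterize the convergent preconditioners among all smooth functions of the averaged matrix of second moments (Corollary~\ref{cor:iff}). The criterion holds in each dimension and is the same for the ODE and for the stochastic algorithm. Boundedness of the iterates is a conclusion, and no condition on the critical values of $F$ is needed.
\item When the criterion fails, we construct one problem on which the objective tends to $+\infty$ with high probability, for every stepsize schedule in our class (Theorem~\ref{th:div}). The ODE can diverge even with exact gradients.
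\item We decide convergence for the standard methods (Corollary~\ref{cor:ex}). In particular, Adam and Shampoo converge when $b\le 4a$, whereas their combination SOAP can diverge for all $a,b$. The ODE of SOAP also fails on an isotropic quadratic (Theorem~\ref{th:cycle}).
\item We give a modification that converges for all these preconditioners and all $a,b$ (Theorem~\ref{th:split}).
\end{itemize}

Section~\ref{sec:alg} describes the algorithms. The results are in Sections~\ref{sec:ode} to~\ref{sec:split}, and Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:p1} and~\ref{sec:p2} contain the proofs.

\medskip\noindent{\bf Notations.} The symmetric, positive semidefinite and positive definite $d\times d$ matrices form the sets $\bS^d$, $\bS^d_+$ and $\bS^d_{++}$. The L\"owner order $A\preceq B$ means $B-A\in\bS^d_+$. We write $\Diag$ for the diagonal matrix built from a vector or from the diagonal of a matrix, and $d\Phi(v)[\cdot]$ for the differential of $\Phi$ at $v$. Smooth means $C^\infty$. The constant $C$ may change from line to line.

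\section{The Algorithms}\label{sec:alg}

\subsection{Algorithms and Assumptions}

Fix a measurable map $\Phi:\bS^d_+\to\bS^d_{++}$, called the \emph{mass}. Throughout the paper, $\Phi^{-1}$, the matrix inverse of the mass, is assumed bounded. Starting from $x_0\in\bR^d$, $m_0=0$ and $V_0=0$, set $g_n=\nabla f(x_{n-1},\xi_n)$ and
\begin{equation}\label{eq:alg}
\begin{aligned}
m_n&=\alpha_nm_{n-1}+(1-\alpha_n)g_n,\\
V_n&=\beta_nV_{n-1}+(1-\beta_n)g_ng_n^T,\\
x_n&=x_{n-1}-\gamma_n\Phi(V_n)^{-1}m_n .
\end{aligned}
\end{equation}
The mass is \emph{regular} if it is continuous on $\bS^d_+$ and smooth on $\bS^d_{++}$.

Practical methods store only linear images of $V_n$. When $x$ is a vectorized $d_1\times d_2$ matrix, let $L=L(V)$ and $R=R(V)$ be the partial traces of $V$. These are the linear maps such that $L(gg^T)=GG^T$ and $R(gg^T)=G^TG$ when $g$ is the vectorization of $G$. With $\varepsilon>0$ and $0/0=0$, the following masses are regular.
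\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
Adam \cite{adam} & $\varepsilon I+(\Diag V)^{1/2}$\\
Full-matrix Adam & $\varepsilon I+V^{1/2}$\\
Shampoo \cite{shampoo} with exponent $\sigma\in(0,1]$ & $(\varepsilon I+R)^\sigma\otimes(\varepsilon I+L)^\sigma$\\
Trace-normalized Shampoo \cite{morwani} & $\varepsilon I+(R\otimes L/\tr V)^{1/2}$\\
Factored Adam (second moments of \cite{adafactor}) & $\varepsilon I+(\Diag R\otimes\Diag L/\tr V)^{1/2}$
\end{tabular}
\end{center}

SOAP uses one more average. A \emph{two-level method} adds to \eqref{eq:alg} the recursion
\[
w_n=\beta_nw_{n-1}+(1-\beta_n)\Lambda(V_{n-1})[g_ng_n^T],\qquad w_0=0,
\]
where $\Lambda(V):\bS^d\to\bR^k$ is a linear map, bounded and measurable in $V$. Its mass $\Phi(v_n)$ is a function of $v_n=(V_n,w_n)$. We put $\Psi(V)[S]=(S,\Lambda(V)[S])$. Algorithm \eqref{eq:alg} is the case $k=0$, where $v=V$ and $\Psi(V)[S]=S$.

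For SOAP \cite{soap}, let $Q_L$ and $Q_R$ be orthogonal matrices of eigenvectors of $L$ and $R$, sorted by eigenvalue, with any measurable rule for ties. With $Q=Q_R\otimes Q_L$,
\begin{equation}\label{eq:soap}
\Lambda(V)[S]=\big((Q^TSQ)_{ii}\big)_{i\le d},\qquad \Phi(V,w)=Q\Diag\big(\varepsilon+\sqrt{|w|}\big)Q^T .
\end{equation}
Both maps are smooth where $L$ and $R$ have simple spectra and $w>0$.

\begin{assumption}\label{as:pb}
The samples $\xi_n$ are iid copies of $\xi$, and $f(\cdot,\xi)$ is continuously differentiable. Moreover:
\begin{enumerate}
\item[i)] $F$ is coercive, and $\nabla F=\bE\nabla f(\cdot,\xi)$ is Lipschitz continuous.
\item[ii)] $\bE\|\nabla f(x,\xi)\|^2\le C(1+F(x)-\inf F)$, and $\bE\|\nabla f(x,\xi)\|^4$ is locally bounded.
\item[iii)] $S(x)=\bE[\nabla f(x,\xi)\nabla f(x,\xi)^T]$ is locally Lipschitz continuous.
\item[iv)] $S(x)\succ0$ for every $x$.
\end{enumerate}
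\end{assumption}
We call such a problem \emph{admissible}. These are matrix versions of the hypotheses of \cite{bb}. A \emph{smooth finite sum} is a problem in which $\xi$ is uniform on a finite set and each $f(\cdot,\xi)$ is smooth.

\subsection{Asymptotic Regime}

Fix $a,b>0$. A \emph{schedule} is a deterministic sequence $(\gamma_n,\alpha_n,\beta_n)$ satisfying the next assumption. We write $\tau_n=\gamma_1+\dots+\gamma_n$.

\begin{assumption}\label{as:step}
The stepsizes are positive and non-increasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The numbers $\alpha_n=1-a_n\gamma_n$ and $\beta_n=1-b_n\gamma_n$ lie in $[0,1]$, where $a_n\to a$, $b_n\to b$ and $\sum\gamma_n(|a_n-a|+|b_n-b|)<\infty$.
\end{assumption}

\begin{remark}
This covers bias correction. Let $\alpha_n=1-a\gamma_n$ and $r_n=1-\alpha_1\cdots\alpha_n$. Then $m_n/r_n$ obeys the same recursion as $m_n$ with $a_n=a/r_n$. The required summability follows from $1-r_n\le e^{-a\tau_n}$. The second moments are treated in the same way.
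\end{remark}

\section{Continuous-Time System}\label{sec:ode}

\subsection{Ordinary Differential Equation}

The mean field of the algorithm is the equation $\dot Z=h(Z)$, with $Z=(x,m,v)$, given by
\begin{equation}\label{eq:ode}\tag{ODE}
\dot x=-\Phi(v)^{-1}m,\qquad \dot m=a(\nabla F(x)-m),\qquad \dot v=b\big(\Psi(V)[S(x)]-v\big).
\end{equation}
Define the energy and the \emph{dissipation matrix} by
\[
\cE(Z)=F(x)+\frac1{2a}\ps{m,\Phi(v)^{-1}m},\qquad
D(v,S)=2a\Phi(v)+b\,d\Phi(v)\big[\Psi(V)[S]-v\big].
\]
For Adam, $\cE$ is the autonomous Lyapunov function of \cite{bb}. Along a solution, put $M=\Phi(v)$. The terms containing $\nabla F$ cancel in the derivative of $\cE$, and
\begin{equation}\label{eq:energy}
\frac{d}{dt}\cE(Z)=-\frac1{2a}\ps{\dot x,(2aM+\dot M)\dot x}=-\frac1{2a}\ps{\dot x,D(v,S(x))\dot x}
\end{equation}
wherever $\Phi$ is differentiable.

\subsection{Convergence and Divergence}

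A regular mass is \emph{monotone} if $V\preceq V'$ implies $\Phi(V)\preceq\Phi(V')$. Its \emph{degree} is
\[
\deg\Phi=\inf\{\rho\ge0:\ \Phi(tV)\preceq t^\rho\Phi(V)\text{ for all }t\ge1,\ V\in\bS^d_+\}\in[0,\infty].
\]
Our criterion is
\begin{equation}\label{eq:C}\tag{C}
\Phi\text{ is monotone}\qquad\text{and}\qquad b\deg\Phi\le2a .
\end{equation}

\begin{theorem}[Convergence]\label{th:odecv}
Let $\Phi$ be regular and satisfy \eqref{eq:C}. On every admissible problem, each solution of \eqref{eq:ode} with $V(0)\succ0$ is global and bounded, and satisfies $m(t)\to0$ and $\nabla F(x(t))\to0$.
\end{theorem}

The converse uses only local information, and applies to two-level methods as well.

\begin{assumption}\label{as:pump}
There are $S_*,S_1\in\bS^d_{++}$ such that $\Lambda$ is smooth near $S_*$, $\Phi$ is smooth near $v_*=\Psi(S_*)[S_*]$, and $D(v_*,S_1)$ has a negative eigenvalue.
\end{assumption}

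A regular mass satisfies Assumption~\ref{as:pump} exactly when it violates \eqref{eq:C}; see Lemma~\ref{lem:D}.

\begin{theorem}[Divergence]\label{th:odediv}
Let Assumption~\ref{as:pump} hold. There is a problem of each of the following kinds for which $\liminf_{t\to\infty}F(x(t))/t>0$ on a non-empty open set of initial conditions of \eqref{eq:ode}:
\begin{enumerate}
\item[i)] an admissible smooth finite sum with $\sup_{x,\xi}\|\nabla f(x,\xi)\|<\infty$;
\item[ii)] a noiseless problem, $S=\nabla F\nabla F^T$, where $F$ is smooth and coercive and $\nabla F$ is bounded and Lipschitz continuous.
\end{enumerate}
\end{theorem}

The objective in this theorem resembles a staircase. The particle crosses a short region at high speed while the gradients reduce its mass, so it leaves with more energy than it brought. It then drifts along an almost flat step. This costs little energy, however long the preconditioner needs to recover. That is why a small ratio $b/a$ gives no protection against a non-monotone mass.

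\subsection{A Limit Cycle for SOAP}

For SOAP, failure does not require a non-convex or ill-conditioned objective.

\begin{theorem}\label{th:cycle}
Let $a,b,\varepsilon>0$. For every sufficiently large $\lambda$, there is an admissible smooth finite sum on $\bR^{2\times2}$, with $F(W)=\frac\lambda2\tr(W^TW)$ and $\nabla f-\nabla F$ bounded, for which the ODE of SOAP has an orbitally exponentially stable periodic solution. Along this solution, $F$ is a positive constant, and $L$ and $R$ have simple spectra.
\end{theorem}

\section{Discrete-Time System: Characterization of Convergence}\label{sec:disc}

We say that a run \emph{converges} if $(x_n)$ is bounded, $F(x_n)$ has a limit, and $\nabla F(x_n)\to0$. The distance from $x_n$ to the set of critical points then tends to zero.

\begin{theorem}[Almost sure convergence]\label{th:cv}
Let $\Phi$ be regular and satisfy \eqref{eq:C}. For every admissible problem, every schedule and every $x_0$, Algorithm \eqref{eq:alg} converges almost surely. If $b\deg\Phi<2a$, Assumption~\ref{as:pb}\,iv) can be dropped.
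\end{theorem}

\begin{theorem}[Divergence]\label{th:div}
Let Assumption~\ref{as:pump} hold. The problem in Theorem~\ref{th:odediv}\,i) can be chosen with the following property. For every schedule and every $\delta>0$, there is $x_0$ such that the algorithm started at $(x_0,0,0)$ satisfies, with probability at least $1-\delta$,
\[
\liminf_{n\to\infty}\frac{F(x_n)}{\tau_n}>0\qquad\text{and}\qquad\nabla F(x_n)\not\to0 .
\]
\end{theorem}

Together with Lemma~\ref{lem:D}, these two theorems give the main result.

\begin{corollary}[Characterization]\label{cor:iff}
Fix a dimension, a regular mass $\Phi$ and a schedule. Algorithm \eqref{eq:alg} converges almost surely on every admissible problem and from every $x_0$ if and only if $\Phi$ is monotone and $b\deg\Phi\le2a$.
\end{corollary}

Call a method \emph{convergent} if it has this property, and \emph{divergent} if the conclusion of Theorem~\ref{th:div} holds.

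\begin{corollary}\label{cor:ex}
Let $\varepsilon>0$ and $d_1,d_2\ge2$.
\begin{enumerate}
\item[i)] Adam and full-matrix Adam are convergent if and only if $b\le4a$. Shampoo is convergent if and only if $\sigma b\le a$.
\item[ii)] Let $\phi:[0,\infty)\to[\varepsilon,\infty)$ be continuous, and smooth on $(0,\infty)$. If $b\le2a$, the mass $\phi(V)$ is convergent in every dimension if and only if $\phi$ is operator monotone.
\item[iii)] SOAP, trace-normalized Shampoo and factored Adam are divergent for all $a,b>0$. So is the mass $\phi(V)$ with $\phi(t)=\max(\varepsilon,\sqrt t)$, when $d\ge2$.
\end{enumerate}
\end{corollary}

Choices that look like implementation details thus affect convergence. Adding $\varepsilon$ to the eigenvalues of $V^{1/2}$ preserves it, and flooring them at $\varepsilon$ destroys it.

\medskip\noindent{\bf Scope.} The constants $a,b$ are fixed before the problem is chosen, as in \cite{bb}. We treat SOAP with exact eigenvectors, whereas implementations refresh them approximately. Grafting, update clipping and weight decay are not included. Theorem~\ref{th:cycle} is a statement about the ODE; we do not prove that its cycle is reached from the standard initialization. The counterexamples are constructed, and do not measure how often the instability arises in applications.

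\section{An Algorithm with a Split Preconditioner}\label{sec:split}

Any of the above preconditioners can be kept if the momentum is stored differently. Let $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. Let $M_n$ be any $\mathcal F_n$-measurable symmetric matrices such that
\begin{equation}\label{eq:M}
\varepsilon_0 I\preceq M_n\preceq\varphi(\tr V_n)I
\end{equation}
for a constant $\varepsilon_0>0$ and a locally bounded function $\varphi$. This includes all regular masses. It also includes SOAP, for which the entries of $w_n$ are nonnegative and sum to $\tr V_n$. Starting from $q_0=0$, consider
\begin{equation}\label{eq:split}
q_n=\alpha_nq_{n-1}+(1-\alpha_n)M_{n-1}^{-1/2}g_n,\qquad x_n=x_{n-1}-\gamma_nM_n^{-1/2}q_n .
\end{equation}
When the mass is constant, this produces the same iterates as \eqref{eq:alg}.

\begin{theorem}\label{th:split}
Let Assumption~\ref{as:pb}\,i)--iii) and \eqref{eq:M} hold. For all $a,b>0$, every schedule and every $x_0$, Algorithm \eqref{eq:split} converges almost surely.
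\end{theorem}

\section{Related Works}\label{sec:rel}

The regime, the energy and the sufficient condition $b\le4a$ for Adam are due to Barakat and Bianchi \cite{bb}. Related diagonal systems are studied in \cite{dasilva,bbhs}, and non-smooth objectives in \cite{xiao}. Our proof of Theorem~\ref{th:cv} adapts the supermartingale argument of \cite{bb}. The main new step is the converse, which turns any local failure of the energy inequality into a stable divergent trajectory. It is close in spirit to converse passivity theorems in control \cite{khong}. In our setting the destabilizing feedback must come from one optimization problem, which drives both the force and the mass.

Operator monotonicity of matrix powers is a familiar proof tool for matrix methods, beginning with the regret bounds of \cite{duchi,shampoo}. Corollary~\ref{cor:iff} shows that, in the present regime, monotonicity is also necessary. Convergence analyses have recently been given for Shampoo \cite{li} and for rotation-based methods including SOAP \cite{sun}. Our negative results do not conflict with guarantees whose hyperparameters are tuned to the problem, or satisfy $\gamma\ll1-\alpha$. They show that the untuned guarantee which \cite{bb} proved for Adam has no analogue for SOAP.

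The counterexample of Reddi, Kale and Kumar \cite{reddi} relies on the dependence between a gradient and its own scaling when $\beta$ is fixed. That effect fades as $\beta\to1$ on a fixed problem; see \cite{zhang}. The cycles of Bock and Wei{\ss} \cite{bock} are caused by a fixed stepsize. Our examples persist as $\gamma_n\to0$ and $\alpha_n,\beta_n\to1$ on a fixed problem. When $b\le4a$, Adam itself converges on all our admissible examples.

We borrow three ideas from other fields. Prescribing the covariance of a random gradient is an isometric immersion problem, for which we use the theorem of Nash \cite{nash56} and the oscillating perturbations of \cite{nash54}. The mechanism in Theorem~\ref{th:cycle} resembles the instability of rotors with asymmetric inertia \cite{crandall}. The placement of the two square roots in \eqref{eq:split} appears in Hamiltonian sampling \cite{ma}.

\section{Proofs of Section~\ref{sec:ode}}\label{sec:p1}

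\subsection{Preliminaries}

\begin{lemma}\label{lem:D}
A regular mass satisfies \eqref{eq:C} if and only if $D(V,S)\succeq0$ for all $V,S\succ0$. In that case, $D(V,S)\succ0$ for all $V,S\succ0$.
\end{lemma}
\begin{proof}
We have $D(V,S)=D(V,0)+b\,d\Phi(V)[S]$. By scaling $S$ to infinity and to zero, we see that this matrix is positive semidefinite for all $S\succ0$ if and only if
\[
d\Phi(V)[S]\succeq0\ \text{ for all }S\succeq0,\qquad\text{and}\qquad b\,d\Phi(V)[V]\preceq2a\Phi(V).
\]
The first condition, for all $V\succ0$, is equivalent to monotonicity, by integration along segments. The second says that $t\mapsto t^{-2a/b}\Phi(tV)$ is non-increasing, that is, $\deg\Phi\le2a/b$. Both properties extend to $\bS^d_+$ by continuity. For the last claim, choose $\theta\in(0,1]$ with $S\succeq\theta V$. Then $D(V,S)\succeq D(V,\theta V)=(1-\theta)D(V,0)+2a\theta\Phi(V)\succ0$.
\end{proof}

\begin{lemma}\label{lem:nash}
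Let $F$ be smooth, and let $\Gamma:\bR^d\to\bS^d_{++}$ be smooth and bounded. There is a smooth finite sum with mean $F$ such that $\nabla f-\nabla F$ is bounded and $S=\nabla F\nabla F^T+\Gamma$.
\end{lemma}
\begin{proof}
Every smooth Riemannian manifold, compact or not, has a smooth isometric immersion into a Euclidean space \cite{nash56}. Applied to $(\bR^d,\Gamma)$, this gives smooth functions $\iota_1,\dots,\iota_N$ with $\sum_j\nabla\iota_j\nabla\iota_j^T=\Gamma$. Take the $2N$ functions $F\pm\sqrt N\iota_j$, and note that $\|\nabla\iota_j\|^2\le\tr\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:odecv}}

The solution satisfies $V(t)\succeq e^{-bt}V(0)\succ0$. By \eqref{eq:energy} and Lemma~\ref{lem:D}, the energy is non-increasing, so $x(t)$ is bounded. The variables $m$ and $V$ are averages of their initial values and of past values of $\nabla F(x)$ and $S(x)$. Hence the solution stays in a compact subset of $\bR^{2d}\times\bS^d_{++}$, and it is global. Its limit set is invariant, and $\cE$ is constant there. Since $D\succ0$, we have $m=0$ on this set. The equation for $m$ then gives $\nabla F(x)=0$ on it. \qed

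\subsection{Proof of Theorem~\ref{th:odediv}}\label{sec:stair}

We first prescribe a trajectory, and then define the problem that produces it. Until Section~\ref{sec:real}, the functions $F$ and $S$ in \eqref{eq:ode} are treated as unrelated data.

Choose an invertible $P$ with $P^T\Phi(v_*)P=I$ whose first column $u$ satisfies $u^TD(v_*,S_1)u<0$. Given $(F,S)$ and $\varrho>0$, put
\begin{equation}\label{eq:scale}
F_\varrho(x)=\varrho^2F(P^{-1}x/\varrho),\qquad S_\varrho(x)=S(P^{-1}x/\varrho).
\end{equation}
The map $(x,m,v)\mapsto(P^{-1}x/\varrho,P^Tm/\varrho,v)$ carries the ODE with mass $\Phi$ and data $(F_\varrho,S_\varrho)$ to the ODE with mass $P^T\Phi P$ and data $(F,S)$. We work in these \emph{normalized variables}. Thus $\Phi(v_*)=I$. There are also $\delta_0>0$ and a closed ball $\cU$ centered at $v_*$, near which $\Phi$ and $\Lambda$ are smooth, such that
\begin{equation}\label{eq:neg}
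D_{11}(v,S_1)\le-\delta_0\qquad(v\in\cU).
\end{equation}
Write $x=(y,z)\in\bR\times\bR^{d-1}$.

\subsubsection{A climbing solution}

Let $t_0\in(0,1)$. Take smooth functions $\chi,\vartheta:\bR\to[0,1]$ supported in $(0,t_0)$, with $\chi\ne0$ and $\vartheta=1$ on the support of $\chi$. For $c\in(0,1)$, set $T=c^{-3/2}$ and define, for $t\in\bR$,
\[
\dot{\bar y}(t)=c+\sum_{j\ge0}\chi(t-jT),\quad \bar y(0)=0,\qquad
\bar S(t)=S_*+\sum_{j\ge0}\vartheta(t-jT)(S_1-S_*).
\]
Let $\bar v=(\bar V,\bar w)$ solve $\dot v=b(\Psi(V)[\bar S]-v)$, with $\bar v=v_*=(S_*,w_*)$ for $t\le0$. The envelope $\omega(t)=\sum_{j\ge0}e^{-b(t-jT)/2}1_{t\ge jT}$ satisfies
\begin{equation}\label{eq:env}
\omega\le C,\qquad\int_s^t\omega\le C\Big(1+\frac{t-s}T\Big).
\end{equation}
Variation of constants gives $\|\bar V-S_*\|\le Ct_0\sum_je^{-b(t-jT)}1_{t\ge jT}$. For small $t_0$, the forcing term of $\bar w-w_*$ is therefore at most $C(\|\bar V-S_*\|+\|\bar S-S_*\|)$. A second integration gives $\|\bar v-v_*\|\le Ct_0\,\omega$, with $C$ independent of $t_0$ and $c$. Fix $t_0$ so that $\|\bar v-v_*\|$ is at most half the radius of $\cU$, and fix $\chi$ and $\vartheta$. Until $c$ is fixed below, constants do not depend on $c$.

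Define
\[
\bar m=-\dot{\bar y}\,\Phi(\bar v)e_1,\qquad(\pi,\psi)=\bar m+a^{-1}\dot{\bar m}\in\bR\times\bR^{d-1}.
\]
Then $\|\bar m\|\le C(c+\omega)$. Differentiating the equation for $\bar v$ shows that each derivative of positive order of $\bar v$, $\bar m$, $\pi$ and $\psi$ is $O(\omega)$. Let $\theta$ be the inverse function of $\bar y$, and set
\begin{equation}\label{eq:F}
F(y,z)=\int_0^y\pi(\theta(s))\,ds+\ps{\psi(\theta(y)),z}e^{-\|z\|^2}+\sqrt{1+\|z\|^2},\qquad S(y,z)=\bar S(\theta(y)).
\end{equation}
For each $c$, these functions are smooth, and their derivatives of positive order are bounded. We have $\nabla F(\bar y,0)=(\pi,\psi)$, so $\bar Z=((\bar y,0),\bar m,\bar v)$ solves \eqref{eq:ode}. Moreover,
\begin{equation}\label{eq:slope}
F(y,z)=-cy+\sqrt{1+\|z\|^2},\qquad S(y,z)=S_*\qquad(y\le0).
\end{equation}

By \eqref{eq:energy}, the derivative of $\cE(\bar Z)$ is $-\dot{\bar y}^2D_{11}(\bar v,\bar S)/(2a)$. On the support of $\chi(\cdot-jT)$ we use \eqref{eq:neg}. Elsewhere, $\dot{\bar y}=c$. Thus the energy gained on $[jT,(j+1)T]$ is at least
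\[
\frac{\delta_0}{2a}\int\chi^2-Cc^2T=\frac{\delta_0}{2a}\int\chi^2-C\sqrt c,
\]
which is positive for small $c$. The kinetic part of $\cE(\bar Z)$ and the speed $\dot{\bar y}$ are bounded. Together with \eqref{eq:F} and \eqref{eq:slope}, this gives, for each small $c$, constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:coer}
F(y,z)\ge c_1|y|+\|z\|-c_2 .
\end{equation}

\subsubsection{Stability of the climbing solution}

Write $Z=(y,\zeta)$ with $\zeta=(z,m,v)$. Put $\bar\zeta=(0,\bar m,\bar v)$ and
\[
\Delta(Z)=\|\zeta-\bar\zeta(\theta(y))\|,\qquad\cT_r=\{Z:\Delta(Z)\le r\}.
\]
For fixed $c$, the function $\Delta$ is Lipschitz continuous. For small $r$, the field $h$ is bounded and Lipschitz continuous on a convex set containing $\cT_{2r}$.

\begin{lemma}\label{lem:track}
Let $c$ be small enough. For every sufficiently small $r>0$ there is $\eta>0$ with the following property. Let $Z$ be a continuous path on $[0,\infty)$ such that $\Delta(Z(0))\le\eta$ and
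\begin{equation}\label{eq:pseudo}
\Big\|Z(t)-Z(s)-\int_s^th(Z)\Big\|\le\eta\quad\text{whenever } s\le t\le s+1\text{ and }Z([s,t])\subset\cT_r .
\end{equation}
Then $Z$ stays in $\cT_r$, and $\liminf_{t\to\infty}y(t)/t>0$.
\end{lemma}
\begin{proof}
We begin with exact solutions. Write \eqref{eq:ode} as $\dot y=h_0(\zeta)$, $\dot\zeta=h_1(y,\zeta)$. Near $\bar Z$ we have $h_0>0$, so we may take $s=\theta(y)$ as time:
\begin{equation}\label{eq:retime}
\frac{d\zeta}{ds}=\frac{\dot{\bar y}(s)}{h_0(\zeta)}\,h_1(\bar y(s),\zeta).
\end{equation}
The Jacobian of the right-hand side along the solution $\bar\zeta(s)$ is
\[
J(s)=\partial_\zeta h_1(\bar y,\bar\zeta)-\dot{\bar y}^{-1}\,\dot{\bar\zeta}\;\partial_\zeta h_0(\bar\zeta).
\]
Let $m^z$ denote the last $d-1$ coordinates of $m$, and let $J_0$ be the matrix of the linear system
\[
\dot z=-m^z,\qquad\dot m=a((0,z)-m),\qquad\dot V=-bV,\qquad\dot w=b\big((d\Lambda(S_*)[V])[S_*]-w\big).
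\]
This matrix does not depend on $c$, and its eigenvalues have negative real parts.

We compare $J$ with $J_0$. The second term of $J$ is $O(\omega/c)$. In the first term, the derivative of $\dot z$ with respect to $v$ is $O(\|\bar m\|)=O(c+\omega)$. At $z=0$ we have $\partial_z^2F=I$ and $\partial_z\partial_yF=\dot\psi/\dot{\bar y}=O(\omega/c)$. All other entries differ from those of $J_0$ by $O(\omega)$. Hence \eqref{eq:env} and $T=c^{-3/2}$ give
\[
\int_s^{s'}\|J-J_0\|\le\frac Cc+C\sqrt c\,(s'-s).
\]
Choose $K_0,\kappa>0$ with $\|e^{sJ_0}\|\le K_0e^{-3\kappa s}$. By Gr\"onwall's inequality, the transition matrix of $J$ from $s$ to $s'$ has norm at most
\[
K_0\exp\Big(-3\kappa(s'-s)+K_0\int_s^{s'}\|J-J_0\|\Big)\le K_0e^{CK_0/c}e^{-2\kappa(s'-s)}
\]
when $c$ is small. Fix such a $c$, for which \eqref{eq:coer} also holds.

On a thin tube $\cT_r$, the right-hand side of \eqref{eq:retime} has bounded second derivatives in $\zeta$, and $ds/dt\in[1/2,2]$. Stability in the first approximation now gives $K\ge1$ such that every exact solution with $\Delta(Z(0))$ small enough satisfies
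\[
\Delta(Z(t))\le Ke^{-\kappa t}\Delta(Z(0)),\qquad\dot y(t)\ge c/2\qquad(t\ge0).
\]
This holds uniformly in $y(0)$.

Finally, let $r'=r/(4K)$, and choose an integer $T_1$ with $Ke^{-\kappa T_1}\le1/2$. Suppose that $Z$ satisfies \eqref{eq:pseudo} and that $\Delta(Z(t))\le r'$. On $[t,t+T_1]$, until it leaves $\cT_r$, this path stays within $C\eta$ of the exact solution issued from $Z(t)$, by Gr\"onwall's inequality. For small $\eta$, it therefore stays in $\cT_{r/2}$ on the whole interval. It also satisfies $\Delta(Z(t+T_1))\le r'$ and $y(t+T_1)\ge y(t)+cT_1/4$. Induction completes the proof.
\end{proof}

\subsubsection{Realization as an optimization problem}\label{sec:real}

Return to the original variables through \eqref{eq:scale}. The values of $S_\varrho$ lie on the segment $[S_*,S_1]$, and $\sup\|\nabla F_\varrho\|=O(\varrho)$. For small $\varrho$, the field
\[
\Gamma=S_\varrho-\nabla F_\varrho\nabla F_\varrho^T
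\]
therefore takes its values in a compact subset of $\bS^d_{++}$. Lemma~\ref{lem:nash} gives a smooth finite sum with data $(F_\varrho,S_\varrho)$ and bounded gradients. It is admissible by \eqref{eq:coer}. Lemma~\ref{lem:track} and \eqref{eq:coer} prove i).

For ii), we replace the noise by oscillations. Every positive definite matrix is a combination, with positive coefficients, of matrices $kk^T$ that form a basis of $\bS^d$. This is clear for $\sum_{i\le j}(e_i+e_j)(e_i+e_j)^T$, and follows in general by congruence. The property persists under small changes of the matrix and of the vectors $k$. Compactness and a partition of unity by squares give a finite decomposition
\[
\Gamma(x)=\sum_j\phi_j(x)^2k_jk_j^T,
\]
where each $\phi_j$ is smooth and bounded together with its derivatives. We may choose the $k_j$ so that the numbers $|\ps{k_j,u}|$ are non-zero and distinct. For large $\Omega$, let
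\[
\widetilde F(x)=F_\varrho(x)+\frac{\sqrt2}\Omega\sum_j\phi_j(x)\sin(\Omega\ps{k_j,x}).
\]
On the tube, the vector field with data $(\widetilde F,\nabla\widetilde F\nabla\widetilde F^T)$ differs from the one with data $(F_\varrho,S_\varrho)$ by $O(1/\Omega)$ plus finitely many terms $H_l(Z)e^{i\Omega\ps{l,x}}$. Here $H_l$ is independent of $\Omega$ and bounded in $C^1$. Each $l$ is a non-zero vector of the form $\pm k_j$ or $\pm k_j\pm k_{j'}$, so $\ps{l,u}\neq0$.

In $\cT_r$, the velocity $\dot x$ is within $Cr$ of $\varrho\dot{\bar y}u$. Fix $r$ so small that every $|\ps{l,\dot x}|$ is bounded away from zero there. Along a solution in the tube, $\dot Z$ and $\ddot x$ are bounded uniformly in $\Omega$. Integration by parts then shows that each oscillating term has integral $O(1/\Omega)$ on intervals of length at most one. Thus \eqref{eq:pseudo} holds for large $\Omega$, and Lemma~\ref{lem:track} proves ii). \qed

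\subsection{Proof of Theorem~\ref{th:cycle}}

Identify each column of $W$ with a complex number, and let $x$ now denote the first column. In this proof, a bar denotes complex conjugation. For $r\in\bR$ and $\zeta\in\mathbb C$, let $[r,\zeta]$ be the symmetric map $u\mapsto ru+\zeta\bar u$. Its eigenvalues are $r\pm|\zeta|$, and its leading unit eigenvector has square $\zeta/|\zeta|$.

Write $\lambda=(1+\varepsilon)/(a\delta^2)$ with $\delta$ small, and put $\kappa_0=-2(1+\varepsilon)$. For $|x|$ near one, let $S(W)$ be block diagonal with respect to the two columns, with blocks
\[
[1,s(x)]\quad\text{and}\quad[K,\ell(x)-s(x)],\qquad\ell(x)=-\frac2{\bar x^2},\qquad s(x)=\frac{i\,a\delta\kappa_0}{\bar x^2}.
\]
The constant $K\ge4$ is chosen later. For small $\delta$, both blocks are positive definite. We first study \eqref{eq:ode} with these data, and realize them at the end.

\medskip\noindent{\it Step 1: reduction.} The partial traces of $S$ are $[1+K,\ell(x)]$ and $\Diag(2,2K)$. Hence $R$, $\tr L$ and the two column sums of $w$ form a closed subsystem, with an exponentially stable equilibrium. At this equilibrium, $R$ is diagonal and the mass is block diagonal. On the corresponding invariant set, write
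\[
L=[1+K,\delta b\zeta],\qquad e=\zeta/|\zeta|,
\]
and let $1\pm\delta\kappa_0k$ be the two entries of $w$ attached to the first column. The inverse mass of that column is $[\mu,\nu e]$, where $\mu\pm\nu=(\varepsilon+\sqrt{1\pm\delta\kappa_0k})^{-1}$. Thus
\[
(1+\varepsilon)\mu=1+O(\delta^2),\qquad(1+\varepsilon)\nu=\delta k+O(\delta^3).
\]
Let $p$ be $-\delta/(1+\varepsilon)$ times the first column of $m$, and let a prime denote $\delta\,d/dt$. We obtain the closed system
\begin{equation}\label{eq:core}
\begin{aligned}
x'&=p+\delta ke\bar p+O(\delta^2),&\qquad p'&=-x-\delta ap,\\
\zeta'&=-2\bar x^{-2}-\delta b\zeta,&k'&=\delta b\big(\re(ia\bar x^{-2}\bar e)-k\big).
\end{aligned}
\end{equation}
It is smooth in $\delta$, and is equivariant under $(x,p,\zeta,k)\mapsto(ox,op,o^2\zeta,k)$ for $|o|=1$.

\medskip\noindent{\it Step 2: a stable rotating solution.} Put $A=(x-ip)/2$ and $Y=-i\bar A^2\zeta$. On the quotient by this symmetry, use the coordinates $k$ and
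\[
r=\log|A|,\qquad B_1=\frac{x+ip}{x-ip},\qquad B_2=Y-\frac1{1+\bar B_1}.
\]
With $U=Y/|Y|$, we have $x=A(1+B_1)$, $p=iA(1-B_1)$ and $e=iUA/\bar A$. Define
\[
G_\pm=\tfrac12\big(kU(1-\bar B_1)\pm a(1-B_1)\big),\qquad H=G_+-B_1G_- .
\]
Up to smooth terms of order $\delta^2$, system \eqref{eq:core} gives $A'/A=i+\delta G_-$ and
\begin{equation}\label{eq:red}
\begin{aligned}
r'&=\delta\re G_-,&\quad k'&=\delta b\Big(a\exp(-2r)\re\frac{\bar U}{(1+\bar B_1)^2}-k\Big),\\
B_1'&=-2iB_1+\delta H,&B_2'&=-2iB_2+\delta\Big((2\bar G_--b)Y+\frac{\bar H}{(1+\bar B_1)^2}\Big).
\end{aligned}
\end{equation}
At $B_1=B_2=0$, the first two right-hand sides, divided by $\delta$, equal $(k-a)/2$ and $b(a\exp(-2r)-k)$. They vanish at $(r,k)=(0,a)$, with Jacobian
\[
J_1=\begin{pmatrix}0&1/2\\-2ab&-b\end{pmatrix}.
\]
After dividing these two equations by $\delta$, the implicit function theorem gives an equilibrium $(r,k,B_1,B_2)=(0,a,0,0)+O(\delta)$ of the reduced system.

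The Jacobian at this equilibrium is $\mathcal J_0+\delta\mathcal J_1+O(\delta^2)$. The matrix $\mathcal J_0$ has the semisimple double eigenvalues $0$, $-2i$ and $2i$. Their first-order corrections are the eigenvalues of the compressions of $\mathcal J_1$ to the eigenspaces \cite[Ch.~II]{kato}. For the eigenvalue $0$, the compression is $J_1$. For $-2i$, it is the matrix of derivatives $\partial/\partial B_j$ of the terms of order $\delta$ in the second line of \eqref{eq:red}. For $2i$, it is the conjugate matrix.

To first order at $(0,a,0,0)$,
\[
Y=1-\bar B_1+B_2,\qquad U=1+\tfrac12(B_1+B_2)-\tfrac12(\bar B_1+\bar B_2).
\]
The complex-linear part of $H$ is therefore $\frac a4(B_2-B_1)$. Those of $\bar G_-$ and $\bar H$ both equal $-\frac a4(3B_1+B_2)$. The compression is
\[
J_2=\begin{pmatrix}-a/4&a/4\\-9a/4&-3a/4-b\end{pmatrix}.
\]
Both $J_1$ and $J_2$ have negative trace and positive determinant, for all $a,b>0$. Hence the equilibrium is exponentially stable for small $\delta$. The argument of $A$ turns at the constant rate $1+O(\delta)$. We thus obtain an orbitally exponentially stable periodic solution of \eqref{eq:core}, on which $|x|$ and $|\zeta|$ are positive constants. It does not depend on $K$.

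\medskip\noindent{\it Step 3: the other variables.} Set the second columns of $W$ and $m$ to zero. The remaining components of $V$, and the difference of the two entries of $w$ attached to the second column, are driven linear variables with decay rate $b$. We take their periodic responses. The latter entries are then $K\pm\kappa_2$, with a constant $\kappa_2$ independent of $K$.

For fixed $\delta$ and large $K$, the mass $M_2$ of the second column satisfies $M_2\succeq\frac12\sqrt K I$ and $\|\dot M_2\|=O(K^{-1/2})$. Choose $K$ so that $2aM_2+\dot M_2\succ0$. The linearized equation for the second column is periodic. By \eqref{eq:energy}, its positive definite quadratic energy decreases strictly over each period along every non-zero solution. Its Floquet multipliers therefore lie inside the unit disc.

The full linearization is block triangular. Its blocks are the closed subsystem of Step~1, system \eqref{eq:core}, and the variables just considered. All multipliers except the trivial one lie inside the unit disc, which proves orbital exponential stability. The spectra of $L$ and $R$ are simple because $\zeta\ne0$ and $K\neq1$.

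\medskip\noindent{\it Step 4: realization.} The scaling \eqref{eq:scale} with $P=I$ leaves $F$ unchanged and shrinks the orbit by the factor $\varrho$. For small $\varrho$, the field $S_\varrho-\nabla F\nabla F^T$ is positive definite near the circle traced by $W$. Using a cutoff, extend it from a smaller neighborhood of this circle to a smooth positive definite field that equals $I$ outside a compact set. Lemma~\ref{lem:nash} completes the proof. \qed

\section{Proofs of Sections~\ref{sec:disc} and~\ref{sec:split}}\label{sec:p2}

Write $\bE_n=\bE(\cdot\mid\mathcal F_n)$ and $Z_n=(x_n,m_n,v_n)$. The accumulated noise in $(m_n,v_n)$ is
\[
\cN_n=\sum_{j\le n}\Big(a_j\gamma_j\big(g_j-\nabla F(x_{j-1})\big),\ b_j\gamma_j\Psi(V_{j-1})\big[g_jg_j^T-S(x_{j-1})\big]\Big).
\]
We use an elementary fact about moving averages. Suppose that
\begin{equation}\label{eq:avg}
X_n=(1-\lambda_n)X_{n-1}+\lambda_nY_n+N_n-N_{n-1},\qquad\lambda_n\in[0,1],\quad\textstyle\sum\lambda_n=\infty,
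\end{equation}
where $N_n\to N_\infty$. Then $X_n+N_\infty-N_n$ is the moving average, with the same weights, of $Y_n+N_\infty-N_{n-1}$. Hence $(X_n)$ is bounded if $(Y_n)$ is bounded. If $Y_n\to0$, then $X_n\to0$, at a rate depending only on $(\lambda_n)$ and on bounds for $X_0$, $Y_n$ and $N_\infty-N_n$.

\subsection{Proof of Theorem~\ref{th:cv}}

Assume $\inf F=0$. Put $\rho=\deg\Phi$, $M_n=\Phi(V_n)$, $u_n=M_n^{-1}m_n$, and
\[
K_n=\frac1{2a}\ps{m_n,u_n},\qquad\cE_n=F(x_{n-1})+K_n .
\]
Let $n$ be large enough that $\beta_{n+1}\ge1/2$. Since $V_{n+1}\succeq\beta_{n+1}V_n$, condition \eqref{eq:C} gives
\[
M_{n+1}\succeq\Phi(\beta_{n+1}V_n)\succeq\beta_{n+1}^\rho M_n .
\]
This inequality removes the dependence of the mass on the new sample. Writing $\alpha=\alpha_{n+1}$ and $\beta=\beta_{n+1}$, we get
\begin{equation}\label{eq:K}
\bE_nK_{n+1}\le\beta^{-\rho}\Big(\alpha^2K_n+\frac{\alpha(1-\alpha)}a\ps{\nabla F(x_n),u_n}\Big)+C\gamma_n^2(1+F(x_n)).
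\end{equation}
The Lipschitz continuity of $\nabla F$ gives
\begin{equation}\label{eq:desc}
F(x_n)\le F(x_{n-1})-\gamma_n\ps{\nabla F(x_n),u_n}+C\gamma_n^2\|u_n\|^2 .
\end{equation}
We also have $\|u_n\|^2\le CK_n$ and $\|\nabla F\|^2\le CF$, and hence $F(x_n)\le C\cE_n$. The sequence
\[
\delta_n=\gamma_n^2+\gamma_n-\gamma_{n+1}+\gamma_{n+1}(|a_{n+1}-a|+|b_{n+1}-b|)
\]
is summable. Moreover, $\beta^{-\rho}\alpha^2=1-(2a-\rho b)\gamma_n+O(\delta_n)$ and $\beta^{-\rho}\alpha(1-\alpha)/a=\gamma_n+O(\delta_n)$. Adding \eqref{eq:K} and \eqref{eq:desc} yields
\begin{equation}\label{eq:RS}
\bE_n\cE_{n+1}\le\cE_n-(2a-\rho b)\gamma_nK_n+C\delta_n(1+\cE_n).
\end{equation}
By the Robbins--Siegmund theorem \cite{rs}, almost surely $\cE_n$ has a finite limit $\cE_\infty$, and $\sum(2a-\rho b)\gamma_nK_n<\infty$. Coercivity shows that $(x_n)$ is bounded.

The fourth moments are locally bounded, so $\cN_n$ converges almost surely, by localization and the $L^2$ martingale theorem. By \eqref{eq:avg}, $(Z_n)$ is bounded, and $Z_n-Z_{n-1}\to0$. For each $T>0$, it follows that
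\[
\max_{k\ge n:\ \tau_k-\tau_n\le T}\Big\|Z_k-Z_n-\sum_{n<j\le k}\gamma_jh(Z_{j-1})\Big\|\longrightarrow0 .
\]
As in the ODE method \cite{benaim}, apply the Arzel\`a--Ascoli theorem to the time shifts of the interpolated sequence. Every cluster point of $(Z_n)$ is then the value at zero of a bounded solution of \eqref{eq:ode} on $\bR$ that consists of cluster points. Along this solution, $\cE=\cE_\infty$ and
\[
V(t)=\int_{-\infty}^tbe^{-b(t-s)}S(x(s))\,ds\succ0 .
\]
Lemma~\ref{lem:D} and \eqref{eq:energy} give $m\equiv0$, and therefore $\nabla F(x)\equiv0$. If $\rho b<2a$, the identity $m\equiv0$ follows instead from $\sum\gamma_nK_n<\infty$, without Assumption~\ref{as:pb}\,iv). Thus $m_n\to0$, $\nabla F(x_n)\to0$ and $F(x_n)\to\cE_\infty$. \qed

\subsection{Proof of Theorem~\ref{th:div}}

Take the finite sum of Section~\ref{sec:real}, and express the iterates in normalized variables. Start from $x_0=(y_0,0)$ with $y_0<0$. The stochastic gradients, $\Lambda$ and the inverse mass are bounded. Hence $(m_n,v_n)$ is bounded, and the increments of $Z_n$ and $\cN_n$ are at most $C\gamma_n$. All constants and rates in this proof are deterministic and independent of $y_0$.

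Doob's inequality gives $\bE\sup_{k\ge n}\|\cN_k-\cN_n\|^2\le C\sum_{j>n}\gamma_j^2$. A union bound along a sufficiently sparse subsequence provides $\eta_n\to0$ such that the event
\[
\Big\{\sup_{k\ge n}\|\cN_k-\cN_n\|\le\eta_n\text{ for every }n\Big\}
\]
has probability at least $1-\delta$, for every $y_0$. We work on this event.

\medskip\noindent{\it Reaching the tube.} We claim that there is a sequence $\eta_n'\to0$ such that $\Delta(Z_n)\le\eta_n'$ as long as $y_0,\dots,y_n\le0$. In this region \eqref{eq:slope} holds, and $\bar\zeta=(0,-ce_1,v_*)$.

By \eqref{eq:avg}, the first coordinate of $m_n$ tends to $-c$, and $V_n\to S_*$, at uniform rates. Since $\Lambda$ is continuous at $S_*$, the same argument gives $w_n\to w_*$. Thus $\Phi(v_n)\to I$. On time intervals of fixed length, $(z_n,m_n^z)$ therefore follows the globally Lipschitz system
\[
\dot z=-m^z,\qquad\dot m^z=a\Big(\frac z{\sqrt{1+\|z\|^2}}-m^z\Big)
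\]
with uniformly vanishing errors. Along this system, $z-m^z/a$ has derivative $-z/\sqrt{1+\|z\|^2}$. As $m^z$ stays bounded, $\|z-m^z/a\|$ decreases at rate at least $1/2$ when it is large. Comparison on unit intervals gives a uniform bound on $z_n$.

By LaSalle's principle, applied to $\sqrt{1+\|z\|^2}+\|m^z\|^2/(2a)$, the origin is globally asymptotically stable. It therefore attracts bounded sets uniformly. Comparison on intervals of large fixed length now shows that $(z_n,m_n^z)\to0$ at a uniform rate. This proves the claim.

\medskip\noindent{\it Staying in the tube.} Take $r$ and $\eta$ from Lemma~\ref{lem:track}, with $r$ so small that $m$ is bounded away from zero on $\cT_r$. Interpolate $(Z_n)$ linearly at the times $\tau_n$. After time $\tau_n$, for large $n$, the left-hand side of \eqref{eq:pseudo} is at most
\[
C\sup_{j\ge n}\big(\gamma_j+\eta_j+|a_j-a|+|b_j-b|\big).
\]
Choose $n_0$ for which this bound and $\eta'_{n_0}$ are at most $\eta$. Since $|y_n-y_0|\le C\tau_n$, we can then choose $y_0$ so that $y_n\le0$ for all $n\le n_0$. Lemma~\ref{lem:track} applies from time $\tau_{n_0}$, and \eqref{eq:coer} gives $\liminf F(x_n)/\tau_n>0$. Finally, $\nabla F(x_n)\to0$ would imply $m_n\to0$ by \eqref{eq:avg}, which is impossible in $\cT_r$. \qed

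\subsection{Proof of Corollary~\ref{cor:ex}}

We use two facts from \cite[Ch.~V]{bhatia}. The function $t^\sigma$ is operator monotone for $\sigma\in(0,1]$, and a continuous nonnegative operator monotone function on $[0,\infty)$ is concave.

i) Diagonal extraction and partial traces preserve the L\"owner order. The Kronecker product is monotone on positive semidefinite matrices. Hence the three masses are monotone. Their degrees are at most $1/2$, $1/2$ and $2\sigma$. Taking $V=I$ and $t\to\infty$ shows that these are the exact degrees.

ii) Monotonicity of $\phi(V)$ in every dimension is the definition of operator monotonicity. It implies that $\phi$ is concave, so $\phi(ts)\le t\phi(s)$ for $t\ge1$. The degree is then at most one.

iii) It suffices to find $S_*\succ0$, with the smoothness required in Assumption~\ref{as:pump}, and a vector $g$ such that
\[
N=d\Phi(v_*)\big[\Psi(S_*)[gg^T]\big]
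\]
has a negative eigenvalue. Indeed, $D(v_*,S_*+tgg^T)=2a\Phi(v_*)+btN$ then has a negative eigenvalue for large $t$, whatever $a$ and $b$ are.

For factored Adam and trace-normalized Shampoo, take $S_*=I$ and $G=e_1e_1^T$. Along $I+tgg^T$, the two masses are equal and diagonal. The entry attached to the coordinate $(2,2)$ is $\varepsilon+\sqrt{d_1d_2/(d_1d_2+t)}$, which has a negative derivative.

For $\phi(t)=\max(\varepsilon,\sqrt t)$, take $S_*=\Diag(s_1,s_2,\dots,s_2)$ with $0<s_1<\varepsilon^2<s_2$, and $g=e_1+e_2$. Then $N_{11}=0$ and $N_{12}=(\sqrt{s_2}-\varepsilon)/(s_2-s_1)\ne0$, so $N$ is indefinite.

For SOAP with $d_1=d_2=2$, let $S_*$ be diagonal, with entry $s_{ij}$ at the coordinate $(i,j)$, and take
\[
(s_{ij})=\begin{pmatrix}4&1\\1&3\end{pmatrix},\qquad G=\begin{pmatrix}1&0\\1&0\end{pmatrix}.
\]
Then $L=R=\Diag(5,4)$ and $w_*=(s_{ij})$. In the direction $\Psi(S_*)[gg^T]$, the basis $Q_R$ is fixed and $Q_L$ rotates at unit speed. The entries $w_{11}$ and $w_{21}$ increase at unit speed. By \eqref{eq:soap}, the block of $N$ attached to the first column is
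\[
\begin{pmatrix}1/4&1\\1&1/2\end{pmatrix},
\]
which has negative determinant. For larger shapes, complete $G$ by zeros, and complete $(s_{ij})$ by small positive entries so that the row sums are distinct and the column sums are distinct. The corresponding principal minor of $N$ stays negative. \qed

\subsection{Proof of Theorem~\ref{th:split}}

Put $B_n=M_n^{-1/2}$, $u_n=B_nq_n$ and $K_n=\|q_n\|^2/(2a)$. The matrix $B_n$ is symmetric, uniformly bounded and $\mathcal F_n$-measurable. Expanding $\|q_{n+1}\|^2$ therefore gives \eqref{eq:K} with $\rho=0$, and \eqref{eq:RS} follows as before. Almost surely, $\cE_n$ converges, $(x_n,q_n)$ is bounded, and $\sum\gamma_n\|q_n\|^2<\infty$.

As in the proof of Theorem~\ref{th:cv}, the accumulated noises in $q_n$ and $V_n$ converge, and $(V_n)$ is bounded. By \eqref{eq:M}, $B_n\succeq c_0I$ for a random $c_0>0$. Uniformly over $k\ge n$ with $\tau_k-\tau_n\le2$,
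\begin{equation}\label{eq:q}
q_k-q_n=a\sum_{n<j\le k}\gamma_j\big(B_{j-1}\nabla F(x_{j-1})-q_{j-1}\big)+o(1).
\end{equation}
In particular, $\|q_k-q_n\|\le C(\tau_k-\tau_n)+o(1)$ with a random constant $C$. Together with $\sum\gamma_n\|q_n\|^2<\infty$, this gives $q_n\to0$. Hence $x_k-x_n\to0$ uniformly on the same intervals. Choosing $\tau_k-\tau_n\in[1,2]$ in \eqref{eq:q}, we obtain
\[
\Big(\sum_{n<j\le k}\gamma_jB_{j-1}\Big)\nabla F(x_n)\to0 .
\]
The matrix in parentheses dominates $c_0I$, so $\nabla F(x_n)\to0$. Finally, $F(x_n)$ converges because $\cE_n$ converges and $K_n\to0$. \qed

\begin{thebibliography}{99}\small
\bibitem{bb} A. Barakat and P. Bianchi, \emph{Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization}, SIAM J. Optim., 31 (2021), pp.~244--274. arXiv:1810.02263.
\bibitem{bbhs} A. Barakat, P. Bianchi, W. Hachem, and S. Schechtman, \emph{Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance}, Electron. J. Stat., 15 (2021), pp.~3892--3947.
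\bibitem{dasilva} A. Belotto da Silva and M. Gazeau, \emph{A general system of differential equations to model first-order adaptive algorithms}, J. Mach. Learn. Res., 21 (2020).
\bibitem{benaim} M. Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, in S\'eminaire de Probabilit\'es XXXIII, Springer, 1999, pp.~1--68.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{bock} S. Bock and M. G. Wei{\ss}, \emph{Non-convergence and limit cycles in the Adam optimizer}, arXiv:2210.02070.
\bibitem{crandall} S. H. Crandall and P. J. Brosens, \emph{On the stability of rotation of a rotor with rotationally unsymmetric inertia and stiffness properties}, J. Appl. Mech., 28 (1961).
\bibitem{duchi} J. Duchi, E. Hazan, and Y. Singer, \emph{Adaptive subgradient methods for online learning and stochastic optimization}, J. Mach. Learn. Res., 12 (2011), pp.~2121--2159.
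\bibitem{shampoo} V. Gupta, T. Koren, and Y. Singer, \emph{Shampoo: preconditioned stochastic tensor optimization}, ICML, 2018.
\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{khong} S. Z. Khong and A. van der Schaft, \emph{On the converse of the passivity and small-gain theorems for input-output maps}, Automatica, 97 (2018).
\bibitem{adam} D. P. Kingma and J. Ba, \emph{Adam: a method for stochastic optimization}, ICLR, 2015.
\bibitem{li} H. Li, Y. Dong, and Z. Lin, \emph{Convergence rate analysis of the AdamW-style Shampoo: unifying one-sided and two-sided preconditioning}, arXiv:2601.07326.
\bibitem{ma} Y.-A. Ma, T. Chen, and E. B. Fox, \emph{A complete recipe for stochastic gradient MCMC}, NeurIPS, 2015.
\bibitem{morwani} D. Morwani, I. Shapira, N. Vyas, E. Malach, S. Kakade, and L. Janson, \emph{A new perspective on Shampoo's preconditioner}, arXiv:2406.17748.
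\bibitem{nash54} J. Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math., 60 (1954), pp.~383--396.
\bibitem{nash56} J. Nash, \emph{The imbedding problem for Riemannian manifolds}, Ann. of Math., 63 (1956), pp.~20--63.
\bibitem{reddi} S. J. Reddi, S. Kale, and S. Kumar, \emph{On the convergence of Adam and beyond}, ICLR, 2018.
\bibitem{rs} H. Robbins and D. Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, pp.~233--257.
\bibitem{adafactor} N. Shazeer and M. Stern, \emph{Adafactor: adaptive learning rates with sublinear memory cost}, ICML, 2018.
\bibitem{sun} Y. Sun, H. Li, and Z. Lin, \emph{Convergence of rotation-based matrix optimizers: a unified analysis of SOAP, Conda, and SPlus}, arXiv:2609.24522.
\bibitem{soap} N. Vyas, D. Morwani, R. Zhao, et al., \emph{SOAP: improving and stabilizing Shampoo using Adam}, arXiv:2409.11321.
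\bibitem{xiao} N. Xiao, X. Hu, X. Liu, and K.-C. Toh, \emph{Adam-family methods for nonsmooth optimization with convergence guarantees}, J. Mach. Learn. Res., 25 (2024).
\bibitem{zhang} Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo, \emph{Adam can converge without any modification on update rules}, NeurIPS, 2022. arXiv:2208.09632.
\end{thebibliography}

\end{document}
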